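# From Braking to Barriers: Proper Control Barrier Functions for a Class of Underactuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric backstepping, due to de Sa, Ong, and Ames, turns a configuration constraint into a control barrier function (CBF) when the constraint is constant along every unactuated direction. We weaken this hypothesis to a pointwise *brake-or-steer* condition, which allows unactuated motion across the constraint and loss of relative degree on its boundary. Assuming two everywhere independent actuators and growth bounds that are automatic for compact constraints, we construct a smooth CBF whose safe set covers every safe configuration. Its positive superlevel sets are compact, so filtered trajectories starting where it is positive exist for all time. For compact constraints, the strict form of the condition is necessary and sufficient for such CBFs to exist robustly and without overshoot in the unactuated speed. As an application, every smooth attitude constraint admits a CBF with compact safe set for a satellite torqued about two principal axes of unequal inertia.

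## I. Introduction

Control barrier functions [2] reduce safety to an inequality on the input, which leaves the problem of finding the barrier. For a mechanical system, the data is usually a set $\mathcal C_0=\{h_0\ge 0\}$ in the configuration manifold $Q$, whereas the barrier must live on $TQ$. Building on CBF backstepping [3], de Sa, Ong, and Ames [1, Thm. 2] proved that $h_0-\frac{\varepsilon}{2}\|(v-\kappa)^{\mathcal A}\|^2$ is a CBF. Here $\kappa$ is a safe vector field and $(\cdot)^{\mathcal A}$ is the actuated part. Their hypothesis is that the unactuated distribution satisfies

$$\mathcal U_qQ\subseteq\ker d(h_0)_q \tag{1}$$

on a neighborhood of $\mathcal C_0$. They list broader underactuation conditions as future work. For a satellite with two torques, (1) admits only constraints invariant under rotation about the unactuated axis.

Two lines of work go beyond (1). The first uses relative degree [4]–[7]. At relative degree two, it needs the force to enter $\ddot h_0$ along the boundary. It also does not control the remaining states, which can diverge [9]. Example 1 below satisfies the hypotheses of [5], yet has certified states from which no input is safe for all time. The second line is the hierarchical method of de Sa and Ames [8] for quadrotor-like systems. It gives closed-form CBFs when $Q$ is the product of a shape space and a symmetry group, the constraint is compact and depends only on the group variable, and a virtual force does not vanish.

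We assume neither symmetry nor a relative degree. We ask instead that each unactuated velocity that decreases $h_0$ can be slowed down by actuated motion, or redirected without being sped up. Our contributions, for systems with two everywhere independent actuators, are the following.

1. Under this condition and mild growth bounds, we construct a CBF that covers all of $\mathcal C_0$, approximates $h_0$ on any compact set, and excludes finite escape (Theorem 1). Condition (1) is the special case in which there is nothing to check, and there the assumption on the actuators is not needed.
2. If $\mathcal C_0$ is compact and every nonzero unactuated velocity can be slowed down, we obtain a compact safe set and hence bounded forces (Theorem 2).
3. We characterize the systems for which every compact constraint admits such CBFs, robustly under perturbation of the metric. We also characterize the compact constraints that admit them robustly and without overshoot in the unactuated speed (Theorem 3).

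Unlike those of [1], [8], our CBFs are built with cutoff functions and are not in closed form.

Several ingredients have precedents. The quadratic form through which actuated motion drives unactuated motion is familiar from controllability [10] and vibrational stabilization [11]. The one-sided penalty in Lemma 4 follows rectified CBFs [6]. Cycling through inputs that have no continuous selection is an idea from time-varying stabilization [12], and [13] shows that an integrator can remove obstructions to continuous feedback. Proper functions certify forward completeness in [14], and topological obstructions to safety are studied in [15], [16].

Section II fixes notation, and Section III constructs the CBFs. Section IV proves the converse results. Section V treats the satellite and the quadrotor.

## II. Preliminaries

### A. Mechanics on Riemannian Manifolds

Objects are smooth unless stated otherwise. A *simple mechanical control system* (SMCS) $\Sigma=(Q,g,V,\mathcal F)$ consists of a manifold, a metric $g=\langle\cdot,\cdot\rangle$, a potential, and a constant-rank codistribution of forces. With $\nabla$ the Levi-Civita connection, its trajectories satisfy

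$$\nabla_{\dot q}\dot q=-\operatorname{grad}V+F^\sharp,\qquad F\in\mathcal F_q. \tag{2}$$

The actuated distribution is $\mathcal AQ=\mathcal F^\sharp$, and the unactuated distribution is $\mathcal UQ=(\mathcal AQ)^\perp$. We always split a velocity as $v=u+w$, with $u=v^{\mathcal U}$ and $w=v^{\mathcal A}$. We say that $\Sigma$ has *two independent actuators* if $\mathcal F$ has two sections that are linearly independent at every point.

We will use the following fact about *small functions*. Let $\varphi_i\ge0$ be a locally finite sequence of compactly supported functions on a Riemannian manifold. For suitable constants $c_i>0$, the function $f=\sum c_i\varphi_i$ has $f+\|df\|$ below any prescribed continuous bound that is positive on the supports. It suffices to make the $i$th term smaller than $2^{-i}$ times the bound.

### B. Control Barrier Functions

The derivative of $h\in C^\infty(TQ)$ along (2) is

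$$\dot h(v,F)=\dot h(v,0)+d_wh(F^\sharp), \tag{3}$$

where $d_wh$ is the differential in $w$ with $q$ and $u$ fixed. As in [1], $h$ is a *CBF* if, for some locally Lipschitz $\alpha\in\mathcal K_\infty^e$,

$$\sup_{F\in\mathcal F_q}\dot h(v,F)>-\alpha(h(v))\quad\text{for all } v\in\mathcal C=\{h\ge0\}.$$

The inequality then holds on a neighborhood of $\mathcal C$. For any locally Lipschitz desired force, the CBF-QP filter is locally Lipschitz on this neighborhood, enforces $\dot h\ge-\alpha(h)$, and renders $\mathcal C$ forward invariant [1, Prop. 1, Cor. 1].

A *configuration safety specification* is a function $h_0\in C^\infty(Q)$ with zero as a regular value, and $\mathcal C_0=\{h_0\ge0\}$. A CBF lies *over* $\mathcal C_0$ if the projection of $\mathcal C$ to $Q$ is exactly $\mathcal C_0$.

Forward invariance refers only to the maximal interval of existence, and without (1) this matters. If $X$ is a nowhere vanishing actuated vector field, then (3) shows that $h_0-e^{-\langle X,v\rangle}$ is a CBF for every $h_0$, whether or not lasting safety is possible. Relative degree does not resolve the issue.

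**Example 1.** Let $Q$ be $\mathbb R^3$ minus the $e_3$-axis, with the Euclidean metric and $V=0$. Let $\mathcal UQ$ be spanned by $Y=q+e_3\times q$. With $r$ the distance to the axis, take the solid torus defined by $h_0=\frac14-(r-1)^2-q_3^2$. Since $Y$ has a nonzero azimuthal component, the output $(r,q_3)$ has relative degree two everywhere, and [5, Cor. 1] provides a CBF.

However, for every force, $P=\langle Y,\dot q\rangle$ satisfies $\dot P=\|\dot q\|^2\ge P^2/\max_{\mathcal C_0}\|Y\|^2$ over $\mathcal C_0$. Every trajectory with $P(0)>0$ therefore leaves $\mathcal C_0$ or escapes in finite time.

**Definition 1.** A CBF $h$ is *proper* if $\{h\ge c\}$ is compact for every $c>0$.

**Lemma 1.** *Let $h$ be a proper CBF, and let $F$ be any locally Lipschitz control force with $\dot h\ge-\alpha(h)$ on $\{h>0\}$. Trajectories starting in $\{h>0\}$ exist and remain there for all $t\ge0$.*

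*Proof.* The solution of $\dot y=-\alpha(y)$, $y(0)=h(\dot q(0))$, is positive and decreasing. By comparison, up to any time $T$ the trajectory stays in the compact set $\{h\ge y(T)\}$. It therefore extends past $T$. ∎

## III. Proper CBFs for Geometric Mechanical Systems

The synthesis has three steps.

1. View the actuated velocity $w$ as the input of a reduced system on $\mathcal UQ$.
2. Find a barrier $H$ for the reduced system.
3. Backstep from $H$ to a CBF on $TQ$.

### A. Braking and Steering

For $v\in T_qQ$ and $w\in\mathcal A_qQ$, define

$$B(v,w)=-(\nabla_vW)^{\mathcal U},$$

where $W$ is any section of $\mathcal AQ$ with $W_q=w$. The right side is $C^\infty(Q)$-linear in $W$, so $B$ is a tensor.

**Lemma 2.** *Along any solution of (2),*

$$\dot q=u+w,\qquad (\nabla_{\dot q}u)^{\mathcal U}=B(u+w,w)-(\operatorname{grad}V)^{\mathcal U}. \tag{4}$$

*For $H\in C^\infty(\mathcal UQ)$, the derivative $\dot H(u,w)$ is independent of $F$ and is a polynomial of degree at most two in $w$. Its quadratic part is $\langle\partial H,B(w,w)\rangle$, where $\partial H$ is the gradient of $H$ along the fiber $\mathcal U_qQ$.*

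*Proof.* Expanding $w$ in a local frame of $\mathcal AQ$ gives $(\nabla_{\dot q}w)^{\mathcal U}=-B(\dot q,w)$. Projecting (2) onto $\mathcal UQ$ then gives (4). Finally, $\dot H$ is the sum of $\langle\partial H,(\nabla_{\dot q}u)^{\mathcal U}\rangle$ and a term linear in $\dot q$. ∎

Thus $\langle u,B(u+w,w)\rangle$ is the power that the actuated motion delivers to the unactuated motion.

**Definition 2.** A vector $u\in\mathcal U_qQ$ is *brakeable* if $\langle u,B(w,w)\rangle<0$ for some $w\in\mathcal A_qQ$. It is *$L$-steerable* if some $w\in\mathcal A_qQ$ with $\|w\|\le L\|u\|$ satisfies

$$dh_0(u+w)\ge0,\qquad \langle u,B(u+w,w)\rangle\le0. \tag{5}$$

Both properties are invariant under positive scaling of $u$. The *singular set* is the closed set

$$\mathcal S=\{q\in\partial\mathcal C_0:\ \mathcal A_qQ\subseteq\ker d(h_0)_q\}.$$

At its points, the force does not enter $\ddot h_0$.

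**Definition 3.** The *brake-or-steer condition* holds if there are $L\ge0$ and an open set $\mathcal O\supseteq\mathcal S$ with the following property. For each $q\in\mathcal C_0$ and $u\in\mathcal U_qQ$ with $dh_0(u)<0$, either

- $u$ is brakeable, or
- $q\notin\mathcal O$ and $u$ is $L$-steerable.

Under (1), no unactuated vector has $dh_0(u)<0$, so the condition holds trivially.

When $\mathcal C_0$ is not compact, some growth bound is needed, since an unactuated coordinate $y$ with potential $-y^4$ can escape regardless of the input.

**Definition 4.** The specification $h_0$ is *tame* if $h_0$ is bounded on $\mathcal C_0$, $\|\operatorname{grad}V\|\le M$ on $\mathcal C_0$ for some $M$, and some $\zeta\in C^\infty(Q)$ with $\|d\zeta\|\le1$ is proper on $\mathcal C_0$.

If $\mathcal C_0$ is compact, then $h_0$ is tame with $\zeta=0$.

### B. Backstepping Construction

The input of (4) enters quadratically. The safe values of $w$ can therefore form a disconnected set, and the continuous virtual controller used in ordinary backstepping need not exist. We use a loop of virtual inputs that passes through safe values.

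**Lemma 3.** *Let $\Sigma$ have two independent actuators, and let $\alpha\in\mathcal K^e_\infty$ be locally Lipschitz. Suppose $H\in C^\infty(\mathcal UQ)$ satisfies*

$$\sup_{w\in\mathcal A_qQ}\dot H(u,w)>-\alpha(H(u))\quad\text{whenever }H(u)\ge0. \tag{6}$$

*For every compact $K\subset TQ$ and $\eta>0$, there is a CBF $h$, with the same $\alpha$, such that:*

- *(a) $h(u+w)\le H(u)$ everywhere, and $h(u+w)\ge H(u)-\eta$ on $K$;*
- *(b) if $H(u)\ge0$, then $h(u+w)=H(u)$ for some $w$;*
- *(c) the part of $\mathcal C$ over any compact subset of $\mathcal UQ$ is compact.*

*Proof.* **Step 1: coordinates.** Choose orthonormal sections $X_1,X_2$ of $\mathcal AQ$, and let $\mathcal A'$ be their orthogonal complement in $\mathcal AQ$. Fix $r_0>\max_K\|v\|$. The closed set

$$\mathcal N=\{v:\langle v,X_1\rangle=r_0,\ \langle v,X_2\rangle=0\}$$

does not meet $K$. Each $v\notin\mathcal N$ is uniquely written as

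$$v=u+(r_0+e^s\cos\theta)X_1+(e^s\sin\theta)X_2+w',$$

with $\theta\in\mathbb S^1$ and $z=(s,w')\in\mathbb R\oplus\mathcal A'_q$. This identifies $TQ\setminus\mathcal N$ with a vector bundle over $\mathcal UQ\times\mathbb S^1$, with fiber variable $z$.

Call $v$ *good* if $\dot H(u,w)>-\alpha(H(u))$. This is an open condition, and $\mathcal N$ has empty interior in each set $u+\mathcal A_qQ$. By (6), each $u$ with $H(u)\ge0$ lies under a good point outside $\mathcal N$.

**Step 2: the loop.** By openness and paracompactness, we can choose:

- a countable, locally finite family of relatively compact open sets $\mathcal V_j\subset\mathcal UQ$;
- functions $\chi_j\in C_c^\infty(\mathcal V_j,[0,1])$ such that the sets $\{\chi_j=1\}$ cover $\{H\ge0\}$;
- open arcs $I_j$ and local sections $z_j$ such that $(u,\theta,z_j(u))$ is good for all $(u,\theta)\in\mathcal V_j\times I_j$.

Pick distinct points $\theta_j\in I_j$. Each $\mathcal V_j$ meets only finitely many others, so we may shrink each $I_j$ around $\theta_j$ until the sets $\mathcal V_j\times I_j$ are pairwise disjoint. Take $\varphi_j\in C_c^\infty(I_j,[0,1])$ with $\varphi_j(\theta_j)=1$, and put

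$$a(u,\theta)=\sum_j\chi_j(u)\varphi_j(\theta)\in[0,1].$$

Using cutoffs, choose a global section $\ell(u,\theta)$ that equals $z_j(u)$ on the support of $\chi_j\varphi_j$. The set

$$Z=\{(u,\theta,\ell(u,\theta)):(u,\theta)\in\operatorname{supp}a\}$$

consists of good points, and is compact over compact subsets of $\mathcal UQ$.

**Step 3: the penalty.** Let $\bar a(u)$ be the mean of $a(u,\cdot)$ over $\mathbb S^1$, and define

$$\psi=(1-a)\Big(7+\int_0^\theta\big(\bar a(u)-a(u,t)\big)\,dt\Big),\qquad \Psi=\psi+\|z-\ell\|^2 .$$

The integral is periodic in $\theta$ and at most $2\pi$ in absolute value. Hence $\Psi$ is smooth and nonnegative on $TQ\setminus\mathcal N$.

Suppose $H(u)\ge0$. Then $a(u,\cdot)$ attains the value $1$, so $\bar a(u)>0$ and $\Psi$ vanishes somewhere over $u$. At a zero of $a(u,\cdot)$ we have $\partial_\theta a=0$, and so $\partial_\theta\psi=\bar a>0$. Since $d_w\Psi=0$ forces $z=\ell$ and $\partial_\theta\psi=0$, we obtain

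$$H(u)\ge0\ \text{ and }\ d_w\Psi(v)=0\quad\Longrightarrow\quad v\in Z. \tag{7}$$

**Step 4: the CBF.** For a positive $\mu\in C^\infty(\mathcal UQ)$, let $\tilde h=H-\mu\Psi$. At $F=0$,

$$\dot{\tilde h}+\alpha(\tilde h)=\dot H-\dot\mu\Psi-\mu\dot\Psi+\alpha(H-\mu\Psi). \tag{8}$$

On the part of $Z$ over a compact set, (8) is positive once $\mu$ and $d\mu$ are small enough on that set. Taking $\mu$ to be a small function, we arrange that (8) is positive on all of $Z$, and that $\mu\Psi\le\min\{\eta,1\}$ on $K$.

Let $\sigma$ be smooth and nondecreasing, with $\sigma(r)=r$ for $r\le1$ and $\sigma$ constant for $r\ge2$. Set

$$h=H-\tau\,\sigma(\mu\Psi/\tau),\qquad \tau=1+H^2 .$$

Since $\Psi\to\infty$ at every point of $\mathcal N$, the function $h$ extends smoothly to $TQ$. On $\mathcal N$, and wherever $\mu\Psi\ge\tau$, we have $h\le H-\tau<0$. Hence $h=\tilde h$ on a neighborhood of $\mathcal C$. The same equality holds on $K$.

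Let $v\in\mathcal C$. If $d_w\Psi(v)\ne0$, then $\sup_F\dot h=+\infty$ by (3). Otherwise $v\in Z$ by (7), and $F=0$ gives the strict inequality. So $h$ is a CBF.

Properties (a) and (b) hold by construction. For (c), the inequality $\mu\|z-\ell\|^2\le H$ bounds $z$ on the closed set $\mathcal C$ over any compact set. ∎

We now construct the reduced barrier. For a tame specification and $\varepsilon>0$, put

$$\Lambda(u)=1+\varepsilon\|u\|^2+\varepsilon^2\zeta(q)^2,\qquad \gamma_0=\sqrt\varepsilon\,(M+L+1).$$

Suppose $\|w\|\le L\|u\|$ and $\langle u,B(u+w,w)\rangle\le0$, as holds for $w=0$. Over $\mathcal C_0$, equation (4) and the inequality $2xy\le x^2+y^2$ give

$$\dot\Lambda(u,w)\le2\varepsilon M\|u\|+2\varepsilon^2(1+L)|\zeta|\,\|u\|\le\gamma_0\Lambda. \tag{9}$$

The natural candidate is $h_0/\Lambda$, which needs a correction near $\mathcal S$.

**Lemma 4.** *Let $h_0$ be tame and satisfy the brake-or-steer condition. For all $\gamma>\gamma_0$ and $\eta>0$, there is $H\in C^\infty(\mathcal UQ)$ that satisfies (6) with $\alpha(r)=\gamma r$, and*

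$$h_0/\Lambda-\eta\le H\le h_0/\Lambda .$$

*Moreover, $\{H\ge0\}$ projects exactly onto $\mathcal C_0$.*

*Proof.* Let $n=(\operatorname{grad}h_0)^{\mathcal U}$ and $b(u)=dh_0(u)=\langle n,u\rangle$. On $\mathcal S$ we have $n=\operatorname{grad}h_0\neq0$, so we may shrink $\mathcal O$ until $n\ne0$ on $\mathcal O$. Choose $\chi:Q\to[0,1]$, supported in $\mathcal O$, and equal to $1$ on an open set $\mathcal O_1\supseteq\mathcal S$.

By (4), $\dot b(u,0)=\langle\nabla_un,u\rangle-dV(n)$. Hence there is a positive continuous function $c$ on $Q$ with

$$\|u\|+|\dot b(u,0)|\le c(q)\Lambda(u).$$

Choose a small function $\delta\ge0$ on $Q$, positive on $\mathcal S$ and zero outside $\mathcal O_1$, such that

$$\|d\delta\|\le1,\qquad 4\varepsilon c\,\delta\le(\gamma-\gamma_0)\|n\|^2 . \tag{10}$$

Let $\phi(r)=e^{-1/r}$ for $r>0$, and $\phi(r)=0$ otherwise. Define

$$\rho=\eta\,\chi\,\phi(\delta-b),\qquad H=\frac{h_0-\rho}{\Lambda}. \tag{11}$$

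The stated bounds on $H$ follow from $0\le\rho\le\eta$ and $\Lambda\ge1$. The function $\rho$ vanishes somewhere on each fiber: everywhere if $q\notin\mathcal O$, and at large multiples of $n$ if $q\in\mathcal O$. So $\{H\ge0\}$ projects exactly onto $\mathcal C_0$.

It remains to prove (6). We have

$$\Lambda(\dot H+\gamma H)=dh_0(u+w)-\dot\rho+H(\gamma\Lambda-\dot\Lambda). \tag{12}$$

Put $\beta=\eta\chi\phi'(\delta-b)\ge0$, which is positive exactly where $\rho$ is. Then

$$\xi:=-\Lambda\,\partial H=2\varepsilon Hu-\beta n .$$

Fix $u\in\mathcal U_qQ$ with $H(u)\ge0$, so that $q\in\mathcal C_0$. There are three cases.

**Case I: $\xi$ is brakeable.** Some $w$ has $\langle\partial H,B(w,w)\rangle>0$. By Lemma 2, $\dot H(u,tw)\to+\infty$ as $t\to\infty$.

**Case II: $\xi$ is not brakeable and $\rho(u)=0$.** Since $\rho\ge0$, its differential vanishes at $u$. Thus $\dot\rho=0$, $\xi=2\varepsilon Hu$, and $H=h_0/\Lambda$.

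Suppose $h_0(q)>0$. Then $u$ is a positive multiple of $\xi$, so it is not brakeable. It is therefore $L$-steerable: by hypothesis if $b<0$, and with $w=0$ if $b\ge0$. For the corresponding $w$, (5) and (9) show that (12) is at least $(\gamma-\gamma_0)H\Lambda>0$.

Suppose $h_0(q)=0$. Then (12) equals $dh_0(u+w)$. If $q\notin\mathcal S$, a suitable $w$ makes this positive. If $q\in\mathcal S$, then $\rho=0$ forces $b\ge\delta>0$, and $w=0$ suffices.

**Case III: $\xi$ is not brakeable and $\rho(u)>0$.** Here $q\in\mathcal O$, $\beta>0$, and $b<\delta$. Definition 3, applied to the vector $\xi$, gives $dh_0(\xi)\ge0$. That is,

$$0<\beta\|n\|^2\le2\varepsilon Hb .$$

It follows that $H>0$, $0<b<\delta$, and $\beta\le2\varepsilon H\delta/\|n\|^2$. In particular $q\in\mathcal O_1$, so $\chi\equiv1$ near $q$. Take $w=0$. By (10),

$$\dot\rho=\beta\big(d\delta(u)-\dot b(u,0)\big)\le\beta c\Lambda\le\tfrac12(\gamma-\gamma_0)H\Lambda .$$

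Together with (9) and $b>0$, this shows that (12) is at least $\frac12(\gamma-\gamma_0)H\Lambda>0$. ∎

**Theorem 1.** *Let $\Sigma$ be a SMCS, and let $h_0$ be a tame specification satisfying the brake-or-steer condition. Assume that $\Sigma$ has two independent actuators, or that (1) holds on $\mathcal C_0$. Fix $\varepsilon>0$, $\gamma>\gamma_0$, $\eta>0$, and a compact set $K\subset TQ$. Then there is a proper CBF $h$ over $\mathcal C_0$, with $\alpha(r)=\gamma r$, such that*

$$h\le h_0/\Lambda\ \text{ on }TQ,\qquad h\ge h_0/\Lambda-\eta\ \text{ on }K. \tag{13}$$

*Proof.* Suppose there are two independent actuators. Apply Lemma 4 and then Lemma 3, each with $\eta/2$. By (a) and (b), the resulting CBF lies over $\mathcal C_0$ and satisfies (13). For $c>0$, the closed set $\{h\ge c\}$ lies over

$$\{u\in\mathcal U_qQ:\ q\in\mathcal C_0,\ c\,\Lambda(u)\le\sup\nolimits_{\mathcal C_0}h_0\},$$

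which is compact by tameness. By (c), $h$ is proper.

Now suppose (1) holds. Take $H=h_0/\Lambda$ and $\kappa=\delta\,(\operatorname{grad}h_0)^{\mathcal A}$, for a function $0<\delta\le1$ on $Q$. By (4) and (9), $\dot\Lambda(u,\kappa)\le(\gamma_0+c'\delta)\Lambda$ over $\mathcal C_0$, where $c'$ is a positive continuous function on $Q$ independent of $\delta$. Choose $\delta$ with $c'\delta<\gamma-\gamma_0$. At $w=\kappa$, we then have over $\mathcal C_0$

$$\Lambda(\dot H+\gamma H)=\delta\|\operatorname{grad}h_0\|^2+H(\gamma\Lambda-\dot\Lambda)>0 .$$

As in [1], set $h=H-\mu\|w-\kappa\|^2$ for a small constant $\mu>0$. If $w\ne\kappa$, the force enters $\dot h$. If $w=\kappa$, then $h=H$ and $\dot h=\dot H$. So $h$ is a CBF with properties (a)–(c), and we conclude as before. ∎

As $\varepsilon\to0$, we have $\gamma_0\to0$ and $h_0/\Lambda\to h_0$ uniformly on $K$. Thus any rate $\gamma>0$ is attainable, with $h$ as close to $h_0$ on $K$ as desired. In particular, $h$ can be made positive on any compact set of states over the interior of $\mathcal C_0$. By Lemma 1, every CBF-QP filter keeps those states safe for all time.

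When braking is always available, the whole safe set can be made compact.

**Theorem 2.** *Let $\Sigma$ have two independent actuators, and let $\mathcal C_0$ be compact. Suppose every nonzero unactuated vector over $\mathcal C_0$ is brakeable. For every locally Lipschitz $\alpha\in\mathcal K_\infty^e$, compact $K\subset TQ$, and $\eta>0$, there is a CBF $h\le h_0$ over $\mathcal C_0$, with this $\alpha$, such that $\mathcal C$ is compact and $h\ge h_0-\eta$ on $K$. The CBF-QP force is bounded on $\mathcal C$, and its trajectories from $\mathcal C$ exist for all time.*

*Proof.* Let $\kappa=\operatorname{grad}h_0$, so that $dh_0(\kappa)>-\alpha(h_0)$ on $\mathcal C_0$. Put

$$H(u)=h_0(q)-\tfrac\varepsilon2\|u-\kappa^{\mathcal U}\|^2 .$$

The set $\{H\ge0\}$ is compact and projects onto $\mathcal C_0$. On this set, if $u\ne\kappa^{\mathcal U}$, then $-\partial H$ is brakeable and $\sup_w\dot H=+\infty$. If $u=\kappa^{\mathcal U}$, then $w=\kappa^{\mathcal A}$ gives $\dot H=dh_0(\kappa)>-\alpha(H)$. Thus (6) holds.

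Choose $\varepsilon$ so that $H\ge h_0-\eta/2$ on $K$, and apply Lemma 3 with $\eta/2$. The last assertion holds because the CBF-QP force is continuous on the compact, forward invariant set $\mathcal C$. ∎

### C. The Role of Two Actuators

The assumption on the actuators cannot simply be removed from Theorem 1.

**Example 2.** Let $Q=\mathbb R^3\setminus\{0\}$ be Euclidean, with $V=0$, radial $\mathcal UQ$, and $h_0=1-1/\|q\|$. This specification is tame. Since $B(w,w)=\|w\|^2q/\|q\|^2$, every unactuated $u$ with $dh_0(u)<0$ is brakeable.

Suppose a CBF $h$ over $\mathcal C_0$ were positive at the rest states with $\|q\|=2$. The function $f(q)=h(0_q)$ is negative for $\|q\|=\frac12$. The drift vanishes at rest, so (3) gives $d_wh(0_q)\ne0$ wherever $f(q)=0$. In the shell between the two spheres, a regular level set of $f$ close to level zero is therefore a closed oriented surface on which $\mathcal AQ$ has a nowhere vanishing section. But this surface is homologous to a sphere about the origin, and $\mathcal AQ$ is the pullback of $T\mathbb S^2$. The Euler number of $\mathcal AQ$ on the surface is thus $\pm2$, a contradiction.

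**Remark 1.** The assumption disappears if the controller may have internal states. The product of $\Sigma$ with a fully actuated flat $2$-torus has two independent actuators, and it inherits the other hypotheses of Theorems 1 and 2.

## IV. Necessity of Braking and Steering

In this section, $\mathcal C_0$ is compact.

**Definition 5.** The set $\mathcal C_0$ is *liftable* if, for every compact $K\subset T(\operatorname{int}\mathcal C_0)$, some proper CBF over $\mathcal C_0$ is positive on $K$.

It is *liftable without overshoot* if there is $\gamma>0$ such that, for every such $K$ and every $\eta>0$, this CBF can be chosen so that

$$1+\|u(t)\|^2\le(1+\eta)\,e^{\gamma t}\big(1+\|u(0)\|^2\big),\qquad t\ge0, \tag{14}$$

along all trajectories that start in $K$ and obey $\dot h\ge-\alpha(h)$.

Since $\gamma$ does not depend on $K$, (14) says that even a last-moment intervention does not make the unactuated speed jump.

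**Corollary 1.** *Let $\Sigma$ have two independent actuators. If the property in Definition 3 holds at all $q\in\mathcal C_0$ near $\partial\mathcal C_0$, then $\mathcal C_0$ is liftable without overshoot.*

*Proof.* Given $K$, choose $c>0$ so that the property holds on $\{0\le h_0\le c\}$ and $h_0\ge c$ on $K$. Let $\sigma$ be smooth and nondecreasing, with $\sigma(0)=0$, $\sigma'(0)>0$, and $\sigma=1$ on $[c,\infty)$. Then $\sigma\circ h_0$ defines $\mathcal C_0$ and satisfies Definition 3 on all of $\mathcal C_0$, with the same $L$.

Apply Theorem 1 to $\sigma\circ h_0$, with $\zeta=0$, $\varepsilon=1$, $\gamma=M+L+2$, and a small enough tolerance. We obtain $h\le1/\Lambda$ everywhere and $h\ge1/((1+\eta)\Lambda)$ on $K$. The inequality $h(\dot q(t))\ge e^{-\gamma t}h(\dot q(0))$ now gives (14). ∎

The following obstructions apply to all forces, including open-loop ones. For a unit vector $e\in\mathcal U_qQ$, write

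$$R_e(w)=\langle e,B(e+w,w)\rangle .$$

**Lemma 5.** *Let $e\in\mathcal U_{q_0}Q$ be a unit vector for which $w\mapsto\langle e,B(w,w)\rangle$ is positive definite.*

- *(i) Some neighborhood of $q_0$ contains no nonempty liftable set $\mathcal C_0$.*
- *(ii) Suppose $q_0\in\partial\mathcal C_0$, and $R_e(w)>0$ whenever $dh_0(e+w)\ge0$. Then $\mathcal C_0$ is not liftable without overshoot.*

*Proof.* (i) For $k>0$, choose a section $Y$ of $\mathcal UQ$ with $Y_{q_0}=e$ and $(\nabla_vY)^{\mathcal U}=k\,v^{\mathcal U}$ at $q_0$. Differentiating $\langle Y,W\rangle=0$ for sections $W$ of $\mathcal AQ$ gives $\langle\nabla_vY,w\rangle=\langle Y,B(v,w)\rangle$. So at $q_0$,

$$\langle\nabla_vY,v\rangle=k\|u\|^2+\langle e,B(u,w)\rangle+\langle e,B(w,w)\rangle .$$

For large $k$, this form is positive definite at $q_0$, and hence on a compact neighborhood. On that neighborhood, for every force, $P=\langle Y,\dot q\rangle$ satisfies

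$$\dot P=\langle\nabla_{\dot q}Y,\dot q\rangle-dV(Y)\ge c_1P^2-c_2,$$

with constants $c_1,c_2>0$. No trajectory with $P(0)>\sqrt{c_2/c_1}$ can remain in the neighborhood for all time. If a nonempty $\mathcal C_0$ inside it were liftable, the CBF-QP and Lemma 1 would produce such a trajectory.

(ii) We first find $\lambda\ge0$ such that $R_e(w)-\lambda\,dh_0(e+w)>0$ for all $w$. If $q_0\notin\mathcal S$, take the Lagrange multiplier for minimizing the strictly convex quadratic $R_e$ on the half-space $\{dh_0(e+w)\ge0\}$. If $q_0\in\mathcal S$, then $R_e(0)=0$ forces $dh_0(e+w)=dh_0(e)<0$, and any large $\lambda$ works.

This positive polynomial has a positive definite quadratic part. By continuity of its coefficients, there are $c>0$ and a compact ball $\mathcal B$ about $e$ in the unit sphere bundle of $\mathcal UQ$ such that

$$R_{e'}(w)-\lambda\,dh_0(e'+w)\ge2c(1+\|w\|^2)$$

for all $e'\in\mathcal B$ and all actuated $w$ at the same base point. Let $2r_1$ be the radius of $\mathcal B$ in some auxiliary Riemannian metric.

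Along a trajectory, put $\hat u=u/\|u\|$, $\hat w=w/\|u\|$, and $\nu=\|u\|(1+\|\hat w\|^2)$. By (4),

$$\frac{d}{dt}\big(\log\|u\|-\lambda h_0\big)=\|u\|\big(R_{\hat u}(\hat w)-\lambda\,dh_0(\hat u+\hat w)\big)-\frac{dV(\hat u)}{\|u\|}.$$

Also, on $\mathcal B$, the speed of the curve $\hat u$ is at most a constant times $\|\dot q\|+\|(\nabla_{\dot q}u)^{\mathcal U}\|/\|u\|$. Hence there are $C,r_*>0$ such that, whenever $\hat u\in\mathcal B$ and $\|u\|\ge r_*$,

$$\frac{d}{dt}\big(\log\|u\|-\lambda h_0\big)\ge c\nu,\qquad \Big\|\frac{d\hat u}{dt}\Big\|\le C\nu . \tag{15}$$

Set $T=r_1/(2C)$. Choose a unit vector $e_1$ within distance $r_1$ of $e$, based at a point $q_1$ with $h_0(q_1)>0$ and $\lambda h_0(q_1)\le cT/2$. For $r>r_*\exp(cT/2)$, consider any trajectory that starts at $re_1$ and stays over $\mathcal C_0$ for all time. As long as $\int_0^t\nu\le T$, a first-exit argument using (15) shows that $\hat u$ stays in the interior of $\mathcal B$ and

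$$\log\|u(t)\|\ge\log r-\frac{cT}2+c\int_0^t\nu>\log r_* .$$

Since $\nu\ge\|u\|$, the integral reaches $T$ at a time $t_r\le T\exp(cT/2)/r$. At that time, $\|u(t_r)\|^2\ge\exp(cT)\,r^2$.

Fix $\eta>0$ with $1+\eta<\exp(cT)$. Whatever the value of $\gamma$, (14) fails at $t_r$ once $r$ is large. Taking $K=\{re_1\}$ and using the CBF-QP with Lemma 1 proves (ii). ∎

Call $u$ *strictly steerable* if some actuated $w$ makes both inequalities in (5) strict. In the next result, neighborhoods of $g$ and $h_0$ refer to the Whitney $C^1$ topology.

**Theorem 3.** *Let $\Sigma$ have two independent actuators.*

- *(i) Every compact $\mathcal C_0$ is liftable, for all metrics in some neighborhood of $g$, if and only if every nonzero unactuated vector is brakeable.*
- *(ii) Let $h_0$ have compact $\mathcal C_0$. Liftability without overshoot holds for all pairs in some neighborhood of $(g,h_0)$ if and only if, at each $q\in\partial\mathcal C_0$, every nonzero $u\in\mathcal U_qQ$ with $dh_0(u)\le0$ is brakeable or strictly steerable.*

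*Proof.* **Sufficiency.** The distribution $\mathcal UQ$ is the coannihilator of $\mathcal F$, so it does not depend on $g$. Both $\mathcal AQ$ and $B$ depend continuously on $g$ and its first derivatives. Brakeability and strict steerability are therefore open conditions in $(u,g,h_0)$.

In (i), the unit sphere bundle of $\mathcal UQ$ is compact over compact sets. The hypothesis thus persists on a Whitney neighborhood of $g$, and Theorem 2 applies.

In (ii), let $\mathcal E$ be the compact set of unit unactuated vectors over $\partial\mathcal C_0$ with $dh_0\le0$. For nearby pairs, the corresponding set lies in any prescribed neighborhood of $\mathcal E$. The hypothesis therefore persists, and it suffices to treat $(g,h_0)$ itself.

By compactness, there is $L$ such that every unit vector near $\mathcal E$ is brakeable or $L$-steerable. This includes all unit unactuated vectors with $dh_0\le0$ that are based close enough to $\partial\mathcal C_0$. Over $\mathcal S$, no element of $\mathcal E$ is strictly steerable, so all are brakeable. By compactness again, every unit unactuated vector with $dh_0\le0$ over some neighborhood $\mathcal O$ of $\mathcal S$ is brakeable. Corollary 1 now applies.

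**Necessity.** Let $e\in\mathcal U_{q_0}Q$ be a unit vector that is not brakeable. Choose a compactly supported $f$ with $f(q_0)=0$ and $\operatorname{grad}f|_{q_0}=e$. For small $s>0$, put $\tilde g=\exp(2sf)\,g$. This leaves $\mathcal AQ$ unchanged, and the conformal change formula [17, Ch. 7] reads

$$\tilde\nabla_vW=\nabla_vW+s\big(df(v)W+df(W)v-\langle v,W\rangle\operatorname{grad}f\big).$$

At $q_0$, it gives $\tilde B(v,w)=B(v,w)+s\langle v,w\rangle e$. Hence

$$\tilde R_e(w)=R_e(w)+s\|w\|^2$$

has a positive definite quadratic part. Lemma 5(i), applied to a small ball about $q_0$, proves necessity in (i).

For (ii), suppose also that $q_0\in\partial\mathcal C_0$, $dh_0(e)\le0$, and $e$ is not strictly steerable. For small $s$, the function $\tilde h_0=h_0-sf$ is a specification with compact safe configuration set, and $\tilde h_0(q_0)=0$. If $d\tilde h_0(e+w)\ge0$, then $dh_0(e+w)\ge s>0$. This implies $w\ne0$ and $R_e(w)\ge0$, so $\tilde R_e(w)>0$. Lemma 5(ii) applies to $(\tilde g,\tilde h_0)$, which tends to $(g,h_0)$ as $s\to0$. ∎

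## V. Application to the Satellite and the Quadrotor

Consider a rigid body on $SO(3)$ with inertia $\operatorname{diag}(J_1,J_2,J_3)$, body angular velocity $\Omega$, and torques about the body axes $e_1,e_2$. The unactuated direction is $E_3=R\hat e_3$. Comparing (4) with Euler's equation $J_3\dot\Omega_3=(J_1-J_2)\Omega_1\Omega_2$ gives

$$B(u+w,w)=\frac{J_1-J_2}{J_3}\,\Omega_1\Omega_2\,E_3 .$$

If $J_1\ne J_2$, every nonzero unactuated vector is brakeable. By Theorem 2, *every* configuration safety specification on $SO(3)$ has a CBF over $\mathcal C_0$ with compact safe set.

For example, $h_0(R)=\operatorname{tr}R-1-2\cos\theta_{\rm safe}$, with $0<\theta_{\rm safe}<\pi$, bounds the full attitude error. At the boundary point $R=\exp(\theta_{\rm safe}\hat e_3)$, we have $\dot h_0=-2\Omega_3\sin\theta_{\rm safe}$. This point is singular, so both (1) and relative degree two fail there.

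If $J_1=J_2$, as in [1], no vector is brakeable, but the second inequality in (5) always holds. Corollary 1 then covers every specification with $\mathcal S=\emptyset$.

Next, consider a quadrotor of mass $m$ with pose $(x,R)\in\mathbb R^3\times SO(3)$ in uniform gravity. It has three torques and a thrust along $Re_3$, which, as in any SMCS model, may take either sign. With $\mathsf v=R^\top\dot x$, the unactuated velocity is $(\mathsf v_1,\mathsf v_2)$. The term $\mathsf v\times\Omega$ in $\dot{\mathsf v}$ gives

$$B(w,w)=\mathsf v_3\,(-\Omega_2,\ \Omega_1),$$

so every nonzero unactuated vector is again brakeable. Taking $\zeta=(1+m\|x\|^2)^{1/2}$ shows that every bounded specification is tame. Theorem 1 therefore gives a proper CBF for every bounded specification on the full pose, including those that couple position and attitude. If $\mathcal C_0$ is compact, Theorem 2 gives a compact safe set.

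The same reasoning applies to the systems of [8, Thm. 1]. There $Q=S\times G$ carries a product metric and $S$ is fully actuated, so $B(\cdot,\dot s)=0$ for $\dot s$ tangent to $S$. In our notation, their rank condition says that $\dot s\mapsto B(\dot s,f)$ maps onto $\mathcal U_qQ$ for each nonzero actuated $f$ tangent to $G$. Since $B(\dot s+f,\dot s+f)=B(\dot s,f)+B(f,f)$, every nonzero unactuated vector is brakeable. Given two independent actuators, Theorem 2 covers all compact constraints on $S\times G$, with no condition on a virtual force.

## VI. Conclusion

We replaced the underactuation hypothesis of geometric backstepping by the brake-or-steer condition. For tame specifications and two independent actuators, it yields proper CBFs, which rule out the finite escape that the CBF inequality alone permits. For compact constraints, its strict form characterizes robust liftability without overshoot, and brakeability of all nonzero unactuated vectors characterizes robust liftability of all such constraints.

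Three questions remain open. We have not characterized liftability of a single constraint when overshoot is allowed. For a single actuator, our construction needs internal controller states unless (1) holds. Finally, the force bound in Theorem 2 results from the construction, and prescribed or one-sided actuator limits are not treated.
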